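\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\U}{\mathbin{\mathtt{U}}}
\newcommand{\R}{\mathbin{\mathtt{R}}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\LTL}{\mathrm{LTL}^{\downarrow}_1(\mathtt{U})}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nw}{\overline{\mathbb{N}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TR}{\Theta_{\mathtt{R}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rest}{{\upharpoonright}}

\title{LTL with One Freeze Register is Decidable\\
over Ordinals and over Arbitrary Linear Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

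\begin{abstract}
Each position of a data word carries a letter and a datum, and data can be
tested only for equality. Demri and Lazi\'c showed that future-time linear
temporal logic with the freeze quantifier and $1$ register is decidable over
finite data words and undecidable over data words of length $\omega$.
We show that decidability returns when longer words are admitted.
For the same logic, with unrestricted use of negation and of the strict until
operator, satisfiability is decidable over the class of all ordinals, over the
single ordinal $\omega^\omega$, over the class of all linear orders, and over
the rationals. None of the four problems is primitive recursive, and
$\omega^\omega$ is the least infinite ordinal over which the logic is decidable.
The proofs combine Dickson's Lemma with first-order compactness to obtain finite
descriptions of models in which infinitely many data may have obligations
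pending at once.
\end{abstract}

\section{Introduction}

\subsubsection*{Context}

Data words model sequences of events that refer to process identifiers, nonces
or other values from an unbounded set. The freeze quantifier lets linear
temporal logic compare such values: $\downarrow$ remembers the current datum in
a register, and $\uparrow$ asks whether the current datum is the remembered one.
Demri and Lazi\'c \cite{DL} determined when the resulting logic is decidable.
With $1$ register and future-time operators, satisfiability over finite words is
decidable and not primitive recursive. A second register or a past-time operator
destroys decidability. So does the step from finite words to words of length
$\omega$, where the problem is $\Pi^0_1$-complete.

The decidable logics for infinite data words that have been found all give up
part of this language. The safety fragment \cite{Lazic} is not closed under
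negation. Two-variable first-order logic \cite{BDMSS} and the logics of repeating
values \cite{DDG} limit what may be said between storing a datum and testing it.

Without data, $\omega$ is only one of the standard infinite flows of time.
Automata on ordinals go back to B\"uchi \cite{Buchi}, and LTL over ordinals has
been used to specify Zeno behaviours \cite{DN}. Satisfiability for LTL is
\textsc{PSpace}-complete over ordinals \cite{DR}, and so is the logic of until
over arbitrary linear orders \cite{Reynolds}.

With data, much less is known about those flows. Monodic fragments of first-order
temporal logic are decidable over many of them \cite{HWZ}, provided that equality
is absent. Lick \cite{Lick} found a decidable fragment of a freeze logic over
ordinals, which has neither next nor until. The closest work is by Hampson and
Kurucz \cite{HK}, on a one-variable first-order logic with counting whose only
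temporal operator is `eventually'. With constant domains, they proved it
undecidable over finite orders, $\omega$, arbitrary orders and dense orders.
With expanding domains, they proved it decidable over finite orders and
undecidable over $\omega$, as for the freeze logic, and they asked about
arbitrary and dense orders. The positive result was extended in \cite{AHKMW}
to richer languages, over frames with no infinite ascending chain.

\subsubsection*{Contribution}

We keep the whole logic and change the flow of time. Let $\LTL$ denote
future-time LTL with the freeze quantifier, $1$ register and the strict until
operator. On words of length at most $\omega$, it is a notational variant of the
logic LTL$^\downarrow_1(\mathtt{X},\mathtt{U})$ of \cite{DL}.

\begin{theorem}\label{th:main}
Satisfiability for $\LTL$ is decidable and not primitive recursive over each of
the following:
\begin{itemize}
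\item[(a)] the class of all ordinals;
\item[(b)] the ordinal $\omega^\omega$;
\item[(c)] the class of all linear orders;
\item[(d)] the rationals.
\end{itemize}
It is undecidable over each fixed ordinal $\alpha$ with
$\omega\leq\alpha<\omega^\omega$.
\end{theorem}

We also show that a sentence with a well-ordered model has one shorter than
$\omega^\omega$. Thus we can decide whether there is a model of some length below
$\omega^\omega$, although we cannot decide it for any given infinite length in
that range.

The undecidability proof in \cite{DL} simulates a counter automaton with
incrementing errors, and relies on each accepting location being reached in
finitely many steps. A future-time formula cannot test whether the current
position is a limit. On longer words, the automaton may therefore loop for
$\omega$ steps and then resume. That freedom does not make the problem easy,
since obligations survive limits. Infinitely many data may be waiting at a limit,
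and the rest of the word must serve them all. The usual way of reasoning about
infinite counter values, by computing a Karp--Miller cover \cite{KM}, is not
available for counters with resets or errors \cite{DFS,Mayr}.

Instead, we show that both satisfiability and unsatisfiability are recursively
enumerable. Unsatisfiability amounts to inconsistency of a first-order theory.
That is immediate for arbitrary orders, and part of what we prove for ordinals.
Satisfiability is witnessed by finite objects: derivations in a calculus with
four rules for ordinals, and certificates for arbitrary orders.

To find those witnesses, we count at each position the data that have each set
of obligations, and use induction on a downward-closed set containing all the
resulting vectors. If a model approaches a maximal vector of that set, then
compactness supplies loops at that vector, and a fair $\omega$-sequence of such
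loops can replace the approach. For ordinals, a second induction, on the number
of infinite counts, makes the nesting of the loops well-founded.

Several ingredients have precedents. Pairing first-order completeness with
finitely described models is the method of L\"auchli and Leonard \cite{LL}.
Replacing definable well-foundedness by true well-foundedness follows Doets
\cite{Doets}, and our certificates are a form of the mosaic method
\cite{Reynolds}. In those arguments intervals have finitely many types, whereas
here they have infinitely many. Vectors with infinite entries are used as in
\cite{KM,FG}, and the second induction resembles Rackoff's \cite{Rackoff}.

\subsubsection*{Organisation}

Section~\ref{s:prelim} defines the logic and the tools shared by the two
decidability proofs. Section~\ref{s:ord} treats ordinals, and
Section~\ref{s:lin}, which is independent of it, treats arbitrary linear orders.
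The lower bounds are in Section~\ref{s:lower}, and Section~\ref{s:concl}
collects the results and the remaining questions.

\section{Preliminaries}\label{s:prelim}

\subsection{LTL over Data Words}

A \emph{data word} $w$ over a finite alphabet $\Sigma$ consists of a nonempty
linear order of positions, with a letter $w(t)\in\Sigma$ and a datum $e_t$ at each
position $t$. Formulae of $\LTL$ are taken in negation normal form, where
$a\in\Sigma$:
\[
\phi ::= \top \mid \bot \mid a \mid \neg a \mid {\uparrow} \mid \neg{\uparrow}
\mid \phi\wedge\phi \mid \phi\vee\phi \mid {\downarrow}\phi
\mid \phi\U\phi \mid \phi\R\phi
\]
They are evaluated at a position $t$ with a datum $d$ in the register.
Letters and Boolean connectives have their usual meaning, and:
\[
\begin{array}{lcl}
w,t\models_d{\uparrow} &\text{iff}& e_t=d,\\
w,t\models_d{\downarrow}\phi &\text{iff}& w,t\models_{e_t}\phi,\\
w,t\models_d\phi\U\psi &\text{iff}&
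\text{for some } u>t,\ w,u\models_d\psi
\text{ and } w,v\models_d\phi\text{ for all } v\in(t,u),\\
w,t\models_d\phi\R\psi &\text{iff}&
\text{for all } u>t,\ w,u\models_d\psi
\text{ or } w,v\models_d\phi\text{ for some } v\in(t,u).
\end{array}
\]
Since $\R$ is the dual of $\U$, negation is available as an abbreviation.
We put $\X\phi=\bot\U\phi$, $\F\phi=\phi\vee(\top\U\phi)$ and
$\G\phi=\neg\F\neg\phi$. The non-strict until of \cite{DL} is
$\psi\vee(\phi\wedge(\phi\U\psi))$. A set $A$ of letters stands for its
disjunction. The \emph{relativisation} $\phi^A$ is obtained by restricting the
quantifiers of $\U$ and $\R$ to positions with letters in $A$. For instance,
$(\phi\U\psi)^A=(A\Rightarrow\phi^A)\U(A\wedge\psi^A)$.

A \emph{sentence} is a formula in which each $\uparrow$ is in the scope of a
$\downarrow$. It is \emph{satisfiable} over a class of linear orders if it holds at
some position of a data word whose order is in the class. The semantics is
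first-order, so every model has a countable submodel, which is well-ordered if
the original one is.

\begin{example}
Over the letters $r$ (request) and $a$ (answer), consider
\[
r\wedge\G\big(r\Rightarrow
 (\X r\wedge{\downarrow}\X\G(r\Rightarrow\neg{\uparrow})
  \wedge{\downarrow}\F(a\wedge{\uparrow}))\big).
\]
A model begins with $\omega$ requests that have distinct data, and all of them
must be answered afterwards. The shortest well-ordered model has length
$\omega+\omega$.
\end{example}

\subsection{Profiles}

Fix a countably infinite set $D$ of data, and let $\Nw=\N\cup\{\omega\}$.
For a finite set $A$, the \emph{profile} $|f|\in\Nw^A$ of a map $f:D\to A$
records how often each value is taken. Two maps have the same profile iff they
differ by a permutation of $D$.

We order $\Nw^A$ componentwise and give it the product of the order topologies.
A sequence converges to $h$ iff it eventually agrees with the finite entries of
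$h$ and tends to infinity in the other entries. In particular, its terms are then
eventually at most $h$. The space is compact and metrisable, and addition of
entries is continuous.

Hence every sequence of maps $f_n:D\to A$ has a subsequence whose profiles
converge to the profile of some $f:D\to A$. We call $f$ a \emph{limit} of the
sequence. We shall take limits of tuples of maps, regarded as single maps into a
product, and use the following facts without further comment.
\begin{itemize}
\item The components of $f$ are limits of the components of the $f_n$.
\item A condition satisfied by all values of all $f_n$ is satisfied by all values
of $f$. A condition satisfied by some value of each $f_n$ is satisfied by some
value of $f$.
\item If the $f_n$ agree on a finite $F\subseteq D$, then $f$ can be chosen to
agree with them on $F$, by taking the limit on $D\setminus F$.
\item By permuting $D\setminus F$, one component of $f$ can be made equal to any
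given map that has the same profile and the same restriction to $F$.
\end{itemize}

A \emph{region} is a subset of $\Nw^A$ that is closed and downward closed.

\begin{lemma}\label{l:regions}
\begin{itemize}
\item[(a)] A closed set has finitely many maximal elements, and each of its
elements is below one of them. Its downward closure is a region.
\item[(b)] The complement of a region is the upward closure of a finite subset of
$\N^A$.
\item[(c)] There is no infinite strictly decreasing sequence of regions.
\end{itemize}
\end{lemma}

\begin{proof}
A closed set contains the suprema of its nonempty totally ordered subsets, so
each element is below a maximal one. The maximal elements form an antichain,
which is finite by Dickson's Lemma \cite{Dickson}. The downward closure is then a
finite union of closed sets. A vector belongs to a region iff all vectors of
$\N^A$ below it do, so (b) and (c) also follow from Dickson's Lemma.
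\end{proof}

\subsection{Chains}

Until the end of Section~\ref{s:lin}, we fix a sentence $\phi_0$. Let
$\theta_0=\top\U\phi_0$ and $\theta_1=\top\U\top$. Let $\Theta$ consist of these two
formulae and the subformulae of $\phi_0$ whose main operator is $\U$ or $\R$, and
let $\TR$ be the set of those with $\R$. The formula $\phi\U\psi$ has \emph{guard}
$\phi$ and \emph{goal} $\psi$. The formula $\phi\R\psi$ has guard $\psi$ and goal
$\phi$.

A \emph{configuration} is a map $c$ from a countable set of data to subsets of
$\Theta$. We think of $c(d)$ as the formulae claimed to hold with $d$ in the
register. Operations and inclusions on maps are always pointwise.

A letter $a$, a datum $e$ and a configuration $c$ determine which formulae are
\emph{locally true} for a datum $d$. Namely, $\theta\in\Theta$ is locally true iff
$\theta\in c(d)$; $\uparrow$ is iff $d=e$; ${\downarrow}\phi$ is iff $\phi$ is
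locally true for $e$; and letters and connectives are evaluated as usual, with $a$
as the current letter.

A \emph{slice} over a countable set of data consists of a configuration $c$ and,
for each datum $d$, two subsets of $\Theta$. We say that it \emph{lists} for $d$
the guards of the formulae in the first subset and the goals of those in the
second. We require that, for some letter $a$ and some datum $e$ of the set,
everything listed for any $d$ is locally true for $d$. This is a first-order
condition, and it is decidable from the profile of the slice.

A datum is \emph{blank} in a slice if nothing is claimed or listed for it.
Adding blank data to a slice gives a slice. Slices and configurations are
extended to larger sets of data in this way unless we say otherwise.

A \emph{chain} $\sigma$ is a family of slices over a common set of data, indexed by
a countable and possibly empty linear order of positions. We write $c_t$ for the
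configuration at $t$, and $\sigma_{>t}$, $\sigma_{\leq t}$, $(t,u]$ etc.\ for
intervals of $\sigma$. For a datum $d$:
\begin{itemize}
\item $\sigma$ \emph{passes} $\theta$ if every position lists the guard of
$\theta$;
\item $\sigma$ \emph{hits} $\theta\notin\TR$ if some position lists the goal and all
earlier positions list the guard;
\item $\sigma$ \emph{hits} $\theta\in\TR$ if some position lists the goal, and each
position that does not list the guard is strictly preceded by one that lists the
goal.
\end{itemize}
In both cases, a chain that passes $\theta$ and lists its goal somewhere hits
$\theta$.

The \emph{summary} $[\sigma]$ maps $d$ to the pair $(H,P)$ of the sets of formulae
hit and passed for $d$. For arbitrary subsets of $\Theta$, define
\[
(H,P)(H',P')=(H\cup(P\cap H'),\,P\cap P'),\qquad
(H,P)\cdot C=H\cup(P\cap C).
\]
The product is associative, with unit $(\emptyset,\Theta)$, and
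$(ss')\cdot C=s\cdot(s'\cdot C)$. Both operations are monotone for componentwise
inclusion. We have $[\sigma\sigma']=[\sigma][\sigma']$: for $\theta\notin\TR$,
distinguish which part contains the witness, and for $\theta\in\TR$, whether
$\sigma$ lists the goal.

An infinite product $s_1s_2\cdots$ hits what some finite prefix of it hits, and
passes what all its factors pass. With that definition, the summary of a
concatenation of $\omega$ chains is also the product of their summaries.

A chain $\sigma$ \emph{leads from $a$ to $c$}, where $a$ and $c$ are configurations,
if
\[
a\subseteq[\sigma]\cdot c
\qquad\text{and}\qquad
c_t\subseteq[\sigma_{>t}]\cdot c\ \text{ for all } t.
\]
Informally, the claims in $a$ and in $\sigma$ are true provided that those in $c$
are true after $\sigma$. If $\sigma$ leads from $a$ to $b$ and $\sigma'$ from $b$ to
$c$, then $\sigma\sigma'$ leads from $a$ to $c$. A \emph{solution} is a chain that
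leads from the empty configuration to the constant configuration $\TR$, and lists
the goal of $\theta_0$ somewhere.

\subsection{Runs and Mosaics}

A \emph{run} is a chain $\sigma$ over $D$ with a \emph{final configuration} $c$ such
that $c_t=[\sigma_{>t}]\cdot c$ for all $t$. It is \emph{accepting} if $c$ is
constantly $\TR$ and $\sigma$ hits $\theta_0$ for some datum. An interval of a run
is again a run, with final configuration $[\sigma']\cdot c$, where $\sigma'$ is the
part that follows the interval.

\begin{lemma}\label{l:sat}
For a countable linear order $T$, the following are equivalent: $\phi_0$ is
satisfiable over $T$; there is an accepting run on $T$; there is a solution on $T$.
\end{lemma}

\begin{proof}
Given a model with data in $D$, claim and list exactly the formulae that are true.
That gives an accepting run, because $\theta\notin\TR$ holds at $t$ iff
$\sigma_{>t}$ hits it, and $\theta\in\TR$ holds iff $\sigma_{>t}$ hits or passes it.
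An accepting run is a solution. Given a solution, choose for each slice a letter
and a datum as in the definition of slices. By induction on formulae, whatever is
locally true is true in the resulting data word. In particular, $\phi_0$ holds
where the goal of $\theta_0$ is listed.
\end{proof}

A \emph{tile} is a pair $((H,P),C)$ with $H,P,C\subseteq\Theta$. A \emph{mosaic}
$\mu=(s,c)$ is a map from data to tiles, and its set of data is $D$ unless stated
otherwise. It hits or passes $\theta$ for $d$ according to $s(d)$. Its final
configuration is $c$, and its \emph{initial configuration} is $s\cdot c$.

The mosaic of a run $\sigma$ with final configuration $c$ is $([\sigma],c)$. Thus
$\sigma_{>t}$ has initial configuration $c_t$, and $\sigma_{\leq t}$ has final
configuration $c_t$. The product $(s,c)(s',c')=(ss',c')$ is defined when
$c=s'\cdot c'$, and it corresponds to concatenation of runs.

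A run is a first-order structure whose elements are its positions and its data.
Being a run is a first-order property of countable structures with infinitely many
data, and the mosaic of a definable interval is definable. The conditions `this
entry of the profile is at least $k$', for $k\in\N$, are first-order, and their
Boolean combinations form a base of the topology. So membership of a definable
profile in a closed set is expressed by a set of formulae. By
Lemma~\ref{l:regions}(b), membership in a region is expressed by one formula.

\begin{lemma}\label{l:compact}
Let $\mu$ be a limit of the mosaics of runs $\sigma_1,\sigma_2,\ldots$ Then $\mu$ is
the mosaic of a run that satisfies every first-order sentence true in almost all
$\sigma_n$.
\end{lemma}

\begin{proof}
Consider those sentences together with the sentences that specify $|\mu|$. Any
finitely many of them hold in some $\sigma_n$. By the compactness and
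L\"owenheim--Skolem theorems, they have a countable model, and it remains to rename
its data.
\end{proof}

For a region $\DD$, a \emph{$\DD$-run} is a run with $|c_t|\in\DD$ at every position
$t$. Nothing further is required of its initial and final configurations. When
$\DD$ is understood, a run is \emph{lower} if it is a $\DD'$-run for some region
$\DD'\subsetneq\DD$. Both decidability proofs use induction on $\DD$, with the
following case distinction.

\begin{lemma}\label{l:cases}
Let $h$ be a maximal element of a region $\DD$, and let $\sigma$ be a $\DD$-run. One
of the following holds.
\begin{itemize}
\item[(a)] $\sigma$ is lower.
\item[(b)] For some $t$, we have that $|c_t|=h$ and $\sigma_{>t}$ is lower.
\item[(c)] $\sigma=\sigma'\sigma''$, where $\sigma''$ is definable and lower, and
$\sigma'$ has a cofinal sequence $t_1<t_2<\cdots$ with $|c_{t_n}|\to h$.
\item[(d)] There are $t_1>t_2>\cdots$ such that $|c_{t_n}|\to h$ and each
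$\sigma_{>t_n}$ is lower.
\end{itemize}
\end{lemma}

\begin{proof}
For $B\in\N$, let $V_B$ be the set of $x\in\DD$ with $x\geq\min(h,B)$. Then
$\DD\setminus V_B$ is a region that omits $h$. If $x_B\in V_B$ for all $B$, then
$x_B\to h$, since every accumulation point is in $\DD$ and is at least $h$.

Let $Z_B$ be the set of positions $t$ with $|c_t|\in V_B$, and let $K_B$ be the
interval of positions strictly after all of $Z_B$. Each $K_B$ is definable and
lower. The $Z_B$ decrease with $B$, and the $K_B$ increase.

Suppose that $K_B=\sigma''$ for all large $B$, and write $\sigma=\sigma'\sigma''$.
Then $Z_B$ is cofinal in $\sigma'$ for all large $B$. We have (a) if $\sigma'$ is
empty, (b) if it has a last position, and (c) otherwise.

If the $K_B$ do not stabilise, then for each $B$ there is $B'>B$ with
$K_{B'}\supsetneq K_B$. So $K_{B'}$ contains a position of $Z_B$, which lies after
all of $Z_{B'}$. Repeating this from $B'$ gives (d).
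\end{proof}

We shall also need \emph{fair schedules}. Suppose that at each of $\omega$ steps,
some of countably many tasks are enabled, and one enabled task may be served. Then
we can ensure that every task enabled infinitely often is served infinitely often.
Number the tasks, and always serve an enabled task that minimises the maximum of
its number and the last step at which it was served.

\section{Decidability over Ordinals}\label{s:ord}

Call a run \emph{inductive} if every nonempty set of its positions that is
first-order definable with parameters has a least element. Well-ordered runs are
inductive, and so are intervals of inductive runs that are definable with
parameters. Inductiveness is expressed by a recursive set of sentences, so it is
preserved in Lemma~\ref{l:compact}.

We introduce a calculus whose derivations describe well-ordered chains, and show
that it can imitate every inductive run.

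\subsubsection*{Links}

Let $a$ and $b$ be configurations whose domains contain a finite set $F$. We write
$a\leq_F b$ if there is an injection $f$, defined on
$F\cup\{e : a(e)\neq\emptyset\}$, that fixes $F$ pointwise and satisfies
$a(e)\subseteq b(f(e))$. The relation is transitive. For configurations on $D$, it
holds whenever $a$ and $b$ agree on $F$ and $|a|\leq|b|$.

A \emph{link} is a triple $(a,m,b)$, where $a$ and $b$ are configurations on $D$,
and $m$ maps a finite set $F\subseteq D$ to subsets of $\Theta$. It is meant to say
that the claims $a$ can be reduced to the claims $b$, while listing for each
$d\in F$ the goals in $m(d)$. Data outside $F$ need not keep their identities. The
\emph{$F$-link} of a mosaic $(s,c)$ with $s=(H,P)$ is $(s\cdot c,\,H\rest F,\,c)$.

The \emph{derivable} links are generated by the following rules.
\begin{itemize}
\item[(R1)] The $F$-links of runs with at most one position are derivable.
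\item[(R2)] From $(a,m,b)$ derive $(a',m',b')$, provided that
$F=\mathrm{dom}(m')\subseteq\mathrm{dom}(m)$, $m'\subseteq m\rest F$,
$a'\leq_F a$ and $b\leq_F b'$.
\item[(R3)] From $(a,m,b)$ and $(b,m',c)$ with
$\mathrm{dom}(m)=\mathrm{dom}(m')$, derive $(a,m\cup m',c)$.
\item[(R4)] Let $a$ and $g$ be configurations on $D$ such that, outside a finite set
$F$, the value $g(d)$ depends only on $a(d)$. Suppose that, for all $d\in D$ and
$\theta\in g(d)$, there is a derivable link $(a,m,a')$ with
$F\cup\{d\}\subseteq\mathrm{dom}(m)$, $\theta\in m(d)$ and $a'\leq_F a$. Then derive
$(a,\,g\rest F,\,a\setminus g)$.
\end{itemize}
Rule (R4) says that if each claim in $g$ can be served by some loop at $a$, then all
of them can be dropped together.

Derivability is invariant under permutations of $D$, so finitely many premises
suffice in (R4): one for each $\theta$ and each element of $F$ or value of $a$. An
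instance of any rule then involves finitely many maps on $D$, and it is described up
to a permutation by their joint profile. The side conditions are decidable from that
profile; for $\leq_F$, this is a finite transportation problem over $\Nw$. Hence the
profiles of derivable links form a recursively enumerable set, uniformly in $\phi_0$.

\subsubsection*{Soundness}

A link $(a,m,b)$ with $F=\mathrm{dom}(m)$ is \emph{valid} if there is $k\in\N$ with
the following property. For every configuration $a_0\leq_F a$, there is a
well-ordered chain of length less than $\omega^k$, possibly with additional data,
that leads from $a_0$ to some $c\leq_F b$, and that lists the goal of $\theta$ for
$d$ whenever $d\in F$ and $\theta\in m(d)$.

\begin{lemma}\label{l:valid}
Every derivable link is valid.
\end{lemma}

\begin{proof}
If $a_0\leq_F a$, we can rename the data of $a_0$ outside $F$, and add blank data,
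so that the injection becomes the identity. Then $a_0\subseteq a$, and
$a_0\leq_{F'}a$ for every finite $F'\subseteq D$. A chain found for the renamed
configuration can be renamed back. This deals with (R1) and (R2). For (R3), we
concatenate chains.

For (R4), let $c_0\leq_F a$. We construct chains $\sigma_n$ that lead from $c_{n-1}$
to $c_n$, where $c_n\leq_F a$ by an injection $f_n$. A task $(e,\theta)$ is enabled
at step $n$ if $f_n(e)$ is defined and $\theta\in g(f_n(e))$. To serve it, rename as
above and apply the premise for $f_n(e)$ and $\theta$. That gives a chain
$\sigma_{n+1}$ which lists the goal of $\theta$ for $e$. We follow a fair schedule,
and use the empty chain when no task is enabled. There are finitely many premises up
to symmetry, so the length of $\sigma=\sigma_1\sigma_2\cdots$ is less than some
$\omega^k$ that does not depend on $c_0$.

Let $c(e)$ consist of those $\theta$ that are in $c_n(e)$ for almost all $n$, and
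whose goal is listed for $e$ in only finitely many $\sigma_n$. Suppose that
$\theta\in c_n(e)$ is not hit by $\sigma_{n+1}\sigma_{n+2}\cdots$. By induction on
$i>n$, the chain $\sigma_i$ passes $\theta$, it does not list its goal, and
$\theta\in c_i(e)$. So $\theta\in c(e)$. This shows that
$c_n\subseteq[\sigma_{n+1}\sigma_{n+2}\cdots]\cdot c$ for all $n$, and hence that
$\sigma$ leads from $c_0$ to $c$.

For $e\in F$ and $\theta\in g(e)$, the task $(e,\theta)$ is always enabled. So the
goal of $\theta$ is listed infinitely often, and
$c(e)\subseteq a(e)\setminus g(e)$.

For each $e\notin F$ with $c(e)\neq\emptyset$, the datum $f_n(e)$ is defined for
almost all $n$. By a diagonal argument, there is one subsequence along which each
such $a(f_n(e))$ is eventually constant, with value $C_e$ say. The $f_n$ are
injective, so for each $C$ there are at most as many $e$ with $C_e=C$ as there are
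$d\notin F$ with $a(d)=C$. Choose an injection $f$ into $D\setminus F$ with
$a(f(e))=C_e$. We have $c(e)\subseteq C_e$. If $\theta\in g(f(e))$, then
$(e,\theta)$ is enabled infinitely often, so $\theta\notin c(e)$. Hence
$c\leq_F a\setminus g$.
\end{proof}

\subsubsection*{Completeness}

A mosaic is \emph{good} if all its $F$-links are derivable, and a run is good if its
mosaic is. Goodness depends only on the profile. By (R3) and (R2), a product of good
mosaics is good.

For a strictly monotone sequence $t_1,t_2,\ldots$ of positions of a run $\sigma$, a
\emph{limit piece} is a limit of the mosaics of intervals $I_1,I_2,\ldots$, where
each $I_l$ is $\sigma_{\leq t_n}$ or a nonempty interval $(t_i,t_n]$, with
$i,n\geq l$. The next lemma treats increasing and decreasing sequences alike. In
particular, it replaces a descending approach by an ascending sequence of loops.

\begin{lemma}\label{l:monotone}
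Let $t_1,t_2,\ldots$ be a strictly monotone sequence of positions of a run $\sigma$,
such that the $|c_{t_n}|$ converge and all limit pieces are good. Suppose that
\begin{itemize}
\item[(i)] the sequence is increasing and cofinal, or
\item[(ii)] the sequence is decreasing and each $\sigma_{>t_n}$ is good.
\end{itemize}
Then $\sigma$ is good.
\end{lemma}

\begin{proof}
Fix a finite $F\subseteq D$. Passing to a subsequence, we can assume that the tiles
of $\sigma_{\leq t_n}$ on $F$ do not depend on $n$. Let $m_0$ give their sets of
hits. All the $\sigma_{\leq t_n}$ have the same initial configuration $a_0$ as
$\sigma$. A limit of their mosaics is good, so we have a derivable link
$(a_0,m_0,a)$, where $|a|=\lim|c_{t_n}|$ and $a$ agrees with every $c_{t_n}$ on $F$.

The \emph{kind} of a datum $d$ under a configuration $b$ is $d$ itself if $d\in F$,
and $b(d)$ otherwise. There are finitely many kinds. For a kind $\kappa$, put
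$\theta\in\Gamma(\kappa)$ if, for every $l$, some interval $(t_i,t_n]$ with
$i,n\geq l$ hits $\theta$ for a datum of kind $\kappa$ under $c_{t_i}$. For any
configuration $b$, let $b^-$ be obtained by removing $\Gamma(\kappa)$ from $b(d)$,
where $\kappa$ is the kind of $d$ under $b$. Let $g(d)=\Gamma(\kappa)$, where
$\kappa$ is the kind of $d$ under $a$. Thus $a^-=a\setminus g$.

We check the premises of (R4). Suppose $\theta\in g(d)$, and take intervals and data
as in the definition of $\Gamma$. Permuting $D\setminus F$ separately for each
interval, we can assume that the datum is always $d$. Take a limit of the resulting
mosaics, along a subsequence whose tiles on $F\cup\{d\}$ are constant. It is good and
it hits $\theta$ for $d$. Its initial configuration has profile $|a|$ and agrees
with $a$ on $F\cup\{d\}$, so we can take it to be $a$. Its final configuration $a'$
has profile $|a|$ and agrees with $a$ on $F$, so $a'\leq_F a$. Its
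$(F\cup\{d\})$-link is the required premise. Hence $(a,\,g\rest F,\,a^-)$ is
derivable.

Choose $N$ such that, for $i,n\geq N$, whatever $(t_i,t_n]$ hits for a datum of kind
$\kappa$ under $c_{t_i}$ belongs to $\Gamma(\kappa)$. In case (i), let $b$ be the
final configuration of $\sigma$, and let $J_i=\sigma_{>t_i}$. In case (ii), let
$b=c_{t_N}$ and $J_i=(t_i,t_N]$. For $i>N$, we have $c_{t_i}=[J_i]\cdot b$, and every
hit of $J_i$ is a hit of some $(t_i,t_n]$ with $n\geq N$. Therefore
$c_{t_i}^-\subseteq b$. Taking a limit of the pairs $(c_{t_i},b)$ gives
$a^-\leq_F b$. By (R2) and (R3), we derive
\[
(a_0,\ m_0\cup g\rest F,\ b).
\]

In case (i), every hit of $\sigma$ on $F$ is a hit of $\sigma_{\leq t_n}$ for large
$n$, so it is in $m_0$, and (R2) gives the $F$-link of $\sigma$. In case (ii), we
first compose with the $F$-link of $\sigma_{>t_N}$. A hit of $\sigma$ on $F$ is a hit
of $\sigma_{\leq t_{N+1}}$, of $(t_{N+1},t_N]$ or of $\sigma_{>t_N}$. It is recorded
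by $m_0$, by $g$ or by that last link, respectively, so (R2) applies again.
\end{proof}

\begin{theorem}\label{th:good}
Every inductive run is good.
\end{theorem}

\begin{proof}
Say that a run is \emph{$j$-broad} if each $|c_t|$ has at least $j$ infinite entries.
We prove the statement for $j$-broad runs, by downward induction on $j$. The case
$j=0$ is the theorem. For $j>2^{|\Theta|}$, only empty runs are $j$-broad, and (R1)
applies. So fix $j$, and assume that inductive $(j+1)$-broad runs are good.

Let $\HH$ be the class of inductive $j$-broad runs $\sigma$ such that $\sigma_{>t}$ is
good for every position $t$. We first show:
\begin{itemize}
\item[(I)] every limit of mosaics of runs in $\HH$ is good.
\end{itemize}
By Lemma~\ref{l:compact}, such a limit is the mosaic of an inductive $j$-broad run
$\sigma$. Since membership in a closed set is expressed by a set of formulae, the
lemma also ensures that the mosaic $\mu$ of each $\sigma_{>t}$ is a limit of good
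mosaics $\mu_n$ whose initial configurations have profiles with at least $j$
infinite entries.

Call $t$ \emph{narrow} if $|c_t|$ has exactly $j$ infinite entries. We claim that
$\sigma_{>t}$ is then good. Let $|\mu_n|\to|\mu|$ as above, and let $F$ be finite. For
large $n$, the profile of the initial configuration of $\mu_n$ agrees with $|c_t|$ on
the finite entries of $|c_t|$. It has at least $j$ infinite entries, so it equals
$|c_t|$. Also for large $n$, the profile of the final configuration of $\mu_n$ is at
most that of $\mu$, and $\mu_n$ can be permuted to agree with $\mu$ on $F$. The
$F$-link of $\mu$ then follows from that of $\mu_n$ by (R2).

If $\sigma$ has no narrow position, it is $(j+1)$-broad and so good. Otherwise, for
large $B$, there is a first position $z_B$ at which at most $j$ entries of the profile
exceed $B$. These positions are narrow, and $z_{B+1}\leq z_B$.

If they are eventually equal to some $z$, then no narrow position precedes $z$. So
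$\sigma_{<z}$ is $(j+1)$-broad, and $\sigma$ is the concatenation of the good runs
$\sigma_{<z}$, $\{z\}$ and $\sigma_{>z}$.

If they are not, choose a strictly decreasing subsequence $t_n=z_{B_n}$ such that the
$|c_{t_n}|$ converge. At every position up to and including $t_{n+1}$, more than $j$
entries exceed $B_n$. By Lemma~\ref{l:compact}, every limit piece is the mosaic of an
inductive $(j+1)$-broad run, and so is good. By Lemma~\ref{l:monotone}(ii), $\sigma$
is good. That proves (I).

We now show, by induction on the region $\DD$, that every inductive $j$-broad
$\DD$-run $\sigma$ is good. Taking for $\DD$ the whole space then completes the proof.
If $\DD$ is empty, then so is $\sigma$. Otherwise, let $h$ be a maximal element of
$\DD$.

Consider the runs in $\HH$ whose final configurations have profiles at most $h$. Let
$\GG$ be the downward closure of the topological closure of the set of profiles of
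their mosaics. It is a region by Lemma~\ref{l:regions}(a). We have:
\begin{itemize}
\item[(II)] if $|\mu|\in\GG$ and the final configuration of $\mu$ has profile $h$,
then $\mu$ is good.
\end{itemize}
Indeed, by (I), we have $|\mu|\leq|\nu|$ for a good $\nu$ whose final configuration has
profile at most $h$. Given $F$, permute $\nu$ to agree with $\mu$ on $F$. The initial
configuration of $\mu$ is then $\leq_F$ that of $\nu$, and the final configuration of
$\nu$ is $\leq_F$ that of $\mu$. So (R2) applies.

Call a position $y$ \emph{bad} if $|c_y|\leq h$ and, for some $x\leq y$, the profile of
the mosaic of $[x,y]$ is not in $\GG$. Since $\GG$ is a region, the set of bad positions
is definable. Next, we have:
\begin{itemize}
\item[(III)] an inductive $j$-broad $\DD$-run with no bad position is good.
\end{itemize}
To see this, apply Lemma~\ref{l:cases}. The lower intervals in it are definable, so they
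are good by the induction on $\DD$. Nonempty intervals of the forms $\sigma_{\leq t}$
and $(u,t]$ have first positions, so their mosaics have profiles in $\GG$ when
$|c_t|\leq h$. In case (b), $\sigma_{\leq t}$ is therefore good by (II). In cases (c) and
(d), we have $|c_{t_n}|\leq h$ for large $n$. As $\GG$ is closed, all limit pieces are
good by (II). Lemma~\ref{l:monotone} then applies, to $\sigma'$ in case (c) and to
$\sigma$ in case (d).

It remains to show that $\sigma$ has no bad position. Otherwise, let $y$ be the first
one, with $x$ as in the definition. For $x\leq t<y$, the run $(t,y)$ has no bad position,
so it is good by (III), and hence so is $(t,y]$. The empty run $(y,y]$ is good as well.
Thus $[x,y]$ belongs to $\HH$. Since $|c_y|\leq h$, the profile of its mosaic is in $\GG$,
which is a contradiction.
\end{proof}

\begin{theorem}\label{th:ord}
The following are equivalent, and they are decidable given $\phi_0$:
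\begin{itemize}
\item[(1)] $\phi_0$ is satisfiable over some ordinal;
\item[(2)] there is an accepting inductive run;
\item[(3)] some link $(a,m,b)$ is derivable in which $b$ is constantly $\TR$ and
$\theta_0\in m(d)$ for some $d$;
\item[(4)] $\phi_0$ is satisfiable over some ordinal less than $\omega^\omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Passing to a countable submodel and using Lemma~\ref{l:sat}, we get (2) from (1).
Theorem~\ref{th:good} gives (3) from (2). From (3), Lemma~\ref{l:valid} gives a
well-ordered solution of length less than $\omega^\omega$, and so (4) holds by
Lemma~\ref{l:sat}. Clearly (4) implies (1).

Condition (3) is recursively enumerable. Condition (2) says that a recursive first-order
theory is consistent, so its negation is recursively enumerable.
\end{proof}

\begin{theorem}\label{th:omegaomega}
A sentence $\phi_0$ is satisfiable over $\omega^\omega$ iff $\phi_0\wedge\G\X\top$ is
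satisfiable over some ordinal. Hence satisfiability over $\omega^\omega$ is decidable.
\end{theorem}

\begin{proof}
The forward implication is clear. Conversely, $\phi_0$ has a model on a countable limit
ordinal. Take its run from the proof of Lemma~\ref{l:sat}, and a cofinal increasing
sequence $t_n$ such that the $|c_{t_n}|$ converge. All limit pieces are good, by
Lemma~\ref{l:compact} and Theorem~\ref{th:good}.

Apply the proof of Lemma~\ref{l:monotone}(i) with $F=\{d\}$. It gives a derivable link
$(a_0,m_0,a)$ with $\theta_0\in m_0(d)$, and an instance of (R4) such that
$a\setminus g\subseteq\TR$. Every nonempty interval of the run hits $\theta_1$, so
$\theta_1\in g(d)$. Consider the statement:
\begin{itemize}
\item[$(*)_n$] there is $k$ such that every configuration $\leq_F a$ leads to a
configuration $\leq_F a$ by a well-ordered chain of length at least $\omega^n$ and less
than $\omega^k$.
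\end{itemize}
The premise for $d$ and $\theta_1$ is valid, and a chain that lists a goal is nonempty, so
$(*)_0$ holds. For $(*)_{n+1}$, concatenate $\omega$ chains given by $(*)_n$, and define the
configuration at the limit as in the proof of Lemma~\ref{l:valid}. That proof, with the
empty configuration in place of $g$, shows that it is $\leq_F a$.

Now carry out the construction for (R4) in Lemma~\ref{l:valid}, but append to each
$\sigma_n$ a chain given by $(*)_n$ before choosing $c_n$ and $f_n$. The argument is
unaffected, except that the length of the result is now $\omega^\omega$. Prefixing a chain
for $(a_0,m_0,a)$ gives a solution of length $\omega^\omega$.
\end{proof}

\section{Decidability over Arbitrary Linear Orders}\label{s:lin}

Over arbitrary orders, a model may have to be refined for ever, as in the construction of
a dense order. The witnesses will therefore be circular, and they must record how the data
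at the two ends of an interval are matched. For that reason we work with mosaics in place
of links.

\subsubsection*{Certificates}

An \emph{item} is a mosaic or a slice. The summary and the final configuration of a slice
are those of the one-position run that it forms. Let $X_1,\ldots,X_k$ be items, with
summaries $s_i$ and final configurations $c_i$. They form a \emph{decomposition} of a mosaic
$\mu=(s,c)$, written $\mu\sqsubseteq X_1\cdots X_k$, if
\[
s\subseteq s_1\cdots s_k
\qquad\text{and}\qquad
c_i\subseteq(s_{i+1}\cdots s_k)\cdot c\ \text{ for all } i.
\]
Products are decompositions. By monotonicity, replacing a mosaic in a decomposition by a
decomposition of it gives a decomposition.

The \emph{blank} tile is $((\emptyset,\emptyset),\emptyset)$. A mosaic $\nu$ \emph{covers} a
mosaic $\mu$ if every non-blank tile occurs in $\nu$ at least as often as in $\mu$, and their
final configurations take every nonempty value equally often. Covering is transitive.

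A \emph{certificate} is a finite list $\nu_1,\ldots,\nu_r$ of mosaics with the following
property. Whenever $\nu_i$ hits $\theta$ for $d$, it has a decomposition into slices and
mosaics covered by members of the list, with a distinguished item such that:
\begin{itemize}
\item the distinguished item is either a slice that lists the goal of $\theta$ for $d$, or a
mosaic that hits $\theta$ for $d$ and is covered by some $\nu_{i'}$ with $i'<i$;
\item if $\theta\notin\TR$, then all earlier items pass $\theta$ for $d$.
\end{itemize}
We say that a certificate covers whatever one of its members covers. A concatenation of
certificates is a certificate.

By symmetry, one decomposition suffices for each $i$, each tile of $\nu_i$ and each $\theta$.
Each decomposition is described by a joint profile, from which the conditions can be checked.
So certificates can be enumerated effectively.

\begin{lemma}\label{l:certsound}
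Suppose that a certificate covers a mosaic $\mu$ that hits $\theta_0$ for some datum and has
final configuration constantly $\TR$. Then there is a solution.
\end{lemma}

\begin{proof}
We construct a sequence of finite lists of items, beginning with the list that contains only
$\mu$. The items of each list are over a common countable set of data, which grows during the
construction. Every mosaic in a list is covered by the certificate, and we maintain:
\begin{itemize}
\item[(A)] the final configuration of each item is included in $s\cdot\TR$, where $s$ is the
product of the summaries of the later items.
\end{itemize}

Suppose that a mosaic $Y$ in the list is covered by $\nu_i$ and hits $\theta$ for $d$. We
\emph{expand} it as follows. Identify the data that are not blank in $Y$ with distinct data of
$\nu_i$ that have the same tiles, and regard the other data of $\nu_i$ as new. Replace $Y$ by
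the decomposition of $\nu_i$ for $d$ and $\theta$, in which the data that were blank in $Y$ are
made blank.

The new data are made blank in the items before $Y$. Consider a new datum whose final value in
$\nu_i$ is $C$. If $C=\emptyset$, it is also made blank in the items after $Y$. If
$C\neq\emptyset$, then $Y$ has infinitely many data with final value $C$, since otherwise all
data of $\nu_i$ with that value would have been used in the identification. Infinitely many of
them have the same entries in all the later items, and we give the new datum those entries too.

Expansion preserves (A). In each of the other items, it changes only the number of blank data.
So slices remain slices, also in the limit, and covered mosaics remain covered. For an item $X$
and a datum $d$ present at some stage, we have at all later stages:
\begin{itemize}
\item[(B)] the summary of $X$ at $d$ is included in the product of the summaries at $d$ of the
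current descendants of $X$.
\end{itemize}

A task consists of an item $X$, a datum $d$ and a formula $\theta$ such that, at some stage, $X$
is in the list and hits $\theta$ for $d$. There are countably many tasks, and we serve each one
at some later stage. By (B), some current descendant $Y$ of $X$ hits $\theta$ for $d$, and all
earlier descendants pass it. If $Y$ is a mosaic, expand it, and continue with the distinguished
item. The indices in the certificate decrease, so we arrive at a slice. That slice descends from
$X$ and lists the goal of $\theta$ for $d$. If $\theta\notin\TR$, then all earlier descendants of
$X$ pass $\theta$ for $d$.

Let $\sigma$ be the chain of all slices ever introduced, and let $\sigma_X$ be the interval of
those that descend from $X$. We claim that, for $X$ and $d$ present at a common stage, the summary
of $X$ at $d$ is included in $[\sigma_X](d)$. For passes, this follows from (B). For hits of
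$\theta\notin\TR$, it follows from the served task and the claim for passes.

Suppose that $X$ hits $\theta\in\TR$. The served task provides a position that lists the goal. Let
$t$ be a position of $\sigma_X$ that does not list the guard. At a stage when $t$ is present, take
a descendant $Y$ of $X$ that hits $\theta$ and such that all earlier descendants pass it. The slice
$t$ neither passes nor hits $\theta$, so it comes after $Y$. The task for $Y$ provides a position
before $t$ that lists the goal. This proves the claim.

For any position $t$ and datum $d$, apply (A) at a stage when both are present. By the claim,
$c_t(d)\subseteq[\sigma_{>t}](d)\cdot\TR$. The claim for $\mu$ shows that the goal of $\theta_0$ is
listed. So $\sigma$ is a solution.
\end{proof}

\subsubsection*{Existence of Certificates}

Fix a region $\DD$ and a maximal element $h$ of it. An \emph{exit} is the mosaic of a $\DD$-run
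whose final configuration has profile $h$. By Lemma~\ref{l:compact}, a limit of mosaics of
$\DD$-runs is an exit whenever the profiles of their final configurations tend to $h$.

A mosaic $\pi$ is \emph{recurrent} if, whenever it hits $\theta$ for $d$, we have
$\pi\sqsubseteq\eta\,\pi'$ for some exit $\eta$ that hits $\theta$ for $d$ and some $\pi'$ with
$|\pi'|=|\pi|$.

\begin{lemma}\label{l:recurrent}
For $i\geq1$, let $\eta_i=(s_i,b_i)$ be mosaics of $\DD$-runs such that each product
$\eta_i\eta_{i+1}$ is defined and $|b_i|\to h$. Let $p_i=s_{i+1}s_{i+2}\cdots$, and let $b$ be a
configuration with $b_i\subseteq p_i\cdot b$ for all $i\geq1$. Then $(p_0,b)\sqsubseteq\eta\,\pi$ for
some exit $\eta$ and some recurrent $\pi$.
\end{lemma}

\begin{proof}
Let $\pi_i=(p_i,b)$. For $i<j$, the product $\eta_{i,j}=\eta_{i+1}\cdots\eta_j$ is the mosaic of a
$\DD$-run with final configuration $b_j$, and $\pi_i\sqsubseteq\eta_{i,j}\,\pi_j$. This is a condition
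on each datum separately, so it is preserved by limits.

A limit of the triples $(\pi_0,\eta_{0,j},\pi_j)$ gives $\pi_0\sqsubseteq\eta\,\pi$ with $\eta$ an exit.
Let $S$ be the set of indices along which it is taken, so that $|\pi_j|\to|\pi|$ for $j\in S$.

Suppose that $\pi$ hits $\theta$ for $d$. For each large $i\in S$, some datum $d_i$ has
$\pi_i(d_i)=\pi(d)$. By the definition of infinite products, $\eta_{i,j}$ hits $\theta$ for $d_i$ when
$j\in S$ is large enough. Choose such a $j$ for each $i$, and take a limit of the triples
$(\pi_i,\eta_{i,j},\pi_j)$. After a permutation, it is the required decomposition of $\pi$.
\end{proof}

\begin{lemma}\label{l:decompose}
The mosaic of any $\DD$-run has a decomposition into exits, recurrent mosaics, and mosaics that are
covered by mosaics of lower runs.
\end{lemma}

\begin{proof}
Let $\mu=(s,c)$ be the mosaic of a $\DD$-run $\sigma$, and apply Lemma~\ref{l:cases}. Cases (a) and (b)
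are immediate. In case (c), apply Lemma~\ref{l:recurrent} to the mosaics of $\sigma_{\leq t_1}$,
$(t_1,t_2]$, $(t_2,t_3]$, \ldots, with $b$ the final configuration of $\sigma'$.

In case (d), let $\lambda_n$ be the mosaic of $\sigma_{>t_n}$. Passing to a subsequence, we can assume
that the $|\lambda_n|$ converge to a profile $q$. Call a pair $(\tau,\theta)$ of a tile and a formula
\emph{early} if, for every $l$, there are $i>n\geq l$ and a datum $d$ such that $\lambda_i(d)=\tau$ and
$(t_i,t_n]$ hits $\theta$ for $d$. Choose $N$ such that no other pair has such $i$, $n$ and $d$ for
$l=N$. Then:
\begin{itemize}
\item[(1)] $\mu=\eta\rho$ for some exit $\eta$ and some $\rho$ with $|\rho|=q$.
\item[(2)] If $|\rho|=q$, then $\rho=\eta\rho'$ for some exit $\eta$ and some $\rho'$ with $|\rho'|=q$.
Given $d$ and $\theta$ such that $(\rho(d),\theta)$ is early, we can choose $\eta$ to hit $\theta$ for $d$.
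\item[(3)] If $|\rho|=q$, then there is a mosaic $\zeta$ with $|\zeta|=|\lambda_N|$ and the same final
configuration as $\rho$, such that for every $d$, it passes whatever $\rho$ passes, and it hits each
$\theta$ that $\rho$ hits for which $(\rho(d),\theta)$ is not early.
\end{itemize}
For (1), take a limit of the factorisations of $\sigma$ at $t_n$. For (2), take a limit of factorisations
of $\sigma_{>t_i}$ at $t_n$, with $i>n\to\infty$, chosen as in the definition of early pairs when $d$ and
$\theta$ are given. For (3), note that $\lambda_i$ and $\lambda_N$ are related in the stated way for all
$i>N$, by the choice of $N$, and take a limit of those pairs.

Using (1) and (2), we construct exits $\eta_i=(s_i,b_i)$ and mosaics $\rho_i=(r_i,c)$ of profile $q$ with
\[
\mu=\eta_1\rho_1,\qquad \rho_i=\eta_{i+1}\rho_{i+1}.
\]
A task $(d,\theta)$ is enabled at step $i$ if $(\rho_i(d),\theta)$ is early. It is served by making
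$\eta_{i+1}$ hit $\theta$ for $d$, and we follow a fair schedule.

Let $\zeta_i$ be given by (3) for $\rho_i$. By a diagonal argument, there is a subsequence along which each
$\zeta_i(d)$ is eventually constant. Let $\zeta=(z,c)$ be the map of those eventual values. Then
$|\zeta|\leq|\lambda_N|$, and both mosaics have final configuration $c$. So $\lambda_N$, which is the mosaic
of a lower run, covers $\zeta$.

Let $p_i=s_{i+1}s_{i+2}\cdots$. We claim that $r_i\subseteq p_iz$. Fix a datum $d$. If $r_i$ passes $\theta$,
then so do all later $s_j$, $r_j$ and $\zeta_j$, and hence $p_i$ and $z$. Suppose that $r_i$ hits $\theta$ and
$p_i$ does not. Then, for all $j>i$, the summary $s_j$ passes $\theta$ without hitting it, and $r_j$ hits
$\theta$. The task $(d,\theta)$ is served only finitely often, so $(\rho_j(d),\theta)$ is early for only
finitely many $j$. Thus almost all $\zeta_j$ hit $\theta$, and so does $z$. Since $p_i$ passes $\theta$, the
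claim follows.

Put $b=z\cdot c$. By the claim, $s=s_1r_1\subseteq p_0z$, so $\mu\sqsubseteq(p_0,b)\,\zeta$. Also
$b_i=r_i\cdot c\subseteq p_i\cdot b$ for all $i\geq1$. It remains to apply Lemma~\ref{l:recurrent} to $(p_0,b)$.
\end{proof}

\begin{theorem}\label{th:cert}
The mosaic of every run is covered by a certificate.
\end{theorem}

\begin{proof}
We prove this for $\DD$-runs, by induction on the region $\DD$. If $\DD$ is empty, then the run is empty. Its
mosaic hits nothing, so it is a certificate by itself. Otherwise, fix a maximal element $h$ of $\DD$.

The set of profiles of exits is closed. By Lemma~\ref{l:regions}(a), there are finitely many exits
$\eta_1,\ldots,\eta_l$ whose profiles bound those of all exits. Their final configurations all have profile $h$,
so every exit is covered by one of them.

For each $\eta_i$, fix a $\DD$-run $\sigma$ with that mosaic. For each tile of $\eta_i$ and each $\theta$ that the
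tile hits, choose a datum with that tile and a position $t$ that lists the goal of $\theta$ for it. If
$\theta\notin\TR$, choose $t$ so that $\sigma_{<t}$ passes $\theta$. Then $\eta_i$ decomposes into the mosaic of
$\sigma_{<t}$, the slice $t$ and the mosaic of $\sigma_{>t}$. Refine the two mosaics by Lemma~\ref{l:decompose}.
Altogether, this involves finitely many recurrent mosaics and finitely many lower runs.

Let $\mu$ be the mosaic of the given $\DD$-run, and decompose it by Lemma~\ref{l:decompose} as well. Form the list
that consists of, in this order:
\begin{itemize}
\item certificates for all the lower runs involved, which exist by the induction hypothesis;
\item the exits $\eta_1,\ldots,\eta_l$;
\item all the recurrent mosaics involved;
\item the mosaic $\mu$.
\end{itemize}
For $\eta_i$, the decompositions just constructed have the required form, with the slice $t$ distinguished. For a
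recurrent $\pi$, use $\pi\sqsubseteq\eta\,\pi'$ with $\eta$ distinguished: $\eta$ is covered by some $\eta_i$, and
$\pi'$ by $\pi$. For $\mu$, all items of its decomposition are covered by earlier members of the list. Each hit of
$\mu$ is a hit of one of those items and is passed by the preceding ones. So the list is a certificate.
\end{proof}

\begin{theorem}\label{th:lin}
Satisfiability for $\LTL$ is decidable over the class of all linear orders, and over $\Q$.
\end{theorem}

\begin{proof}
By Lemmas \ref{l:sat} and \ref{l:certsound} and Theorem~\ref{th:cert}, $\phi_0$ is satisfiable over some linear
order iff there are a certificate and a mosaic as in Lemma~\ref{l:certsound}. That condition is recursively
enumerable. Satisfiability of $\phi_0$ is also equivalent to satisfiability of a first-order sentence, so its
negation is recursively enumerable.

Next, $\phi_0$ is satisfiable over $\Q$ iff $\phi_0\wedge\G((\top\U\top)\wedge\neg\X\top)$ is satisfiable over some
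linear order. Indeed, in a countable model of the latter sentence, the positions from the point of evaluation onwards
are ordered like the nonnegative rationals, and earlier positions are irrelevant.
\end{proof}

\section{Lower Complexity Bounds}\label{s:lower}

Although a formula cannot recognise limit positions, it can force them to exist. A fixed ordinal below $\omega^\omega$
has room for only so many of them, and that is enough to isolate a subword of length exactly $\omega$.

\begin{theorem}\label{th:undec}
For each ordinal $\alpha$ with $\omega\leq\alpha<\omega^\omega$, satisfiability for $\LTL$ over $\alpha$ is
$\Pi^0_1$-hard.
\end{theorem}

\begin{proof}
We reduce from the case $\alpha=\omega$, which is \cite[Theorem~5.2]{DL}. Write $\alpha=\omega^k\cdot n+\delta$ with
$k,n\geq1$ and $\delta<\omega^k$. Given $\phi$ over $\Sigma$, we use the letters $\Sigma\times\{0,\ldots,k\}$ and one
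padding letter. The second component of a letter is its \emph{rank}, and $L_i$ is the set of letters of rank $i$.
Consider a sentence which says that:
\begin{itemize}
\item every position with a rank, from the current one onwards, satisfies $(L_0\vee\cdots\vee L_i)\U L_i$ for all $i<k$;
\item the current position is the first of $n$ positions of rank $k$, which are followed by a position $u$ that
satisfies $L_{k-1}\wedge\phi^{L_{k-1}}$.
\end{itemize}
Here $\phi$ ignores ranks.

In a well-ordered model, consider the positions from the current one onwards. If $x$ has a rank and $y>x$ has rank at
least $i$, then $y\geq x+\omega^i$. This follows by induction on $i$: if $y$ has rank at least $i+1$, then the first
condition puts an infinite increasing sequence of positions of rank $i$ between $x$ and $y$.

Let $S$ be the set of positions of rank $k-1$ from $u$ onwards. Then $u\geq\omega^k\cdot(n-1)$, and $S$ has no last
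element. If the order type of $S$ exceeded $\omega$, it would be at least $\omega\cdot2$, and the model would have length
at least $\omega^k\cdot(n+1)>\alpha$. So in a model of length $\alpha$, the subword on $S$ is a model of $\phi$ of length
$\omega$.

Conversely, give each $x<\omega^k\cdot n$ the greatest rank $i\leq k$ such that $x$ is a multiple of $\omega^i$, and pad
the remaining positions. The positions of rank $k-1$ after $\omega^k\cdot(n-1)$ have order type $\omega$, and we place on
them a model of $\phi$.
\end{proof}

The lower bound of \cite{DL} for finite words does not transfer directly, because a word that has a last position need not
be finite. We use data to force finiteness. Let $A_0(m)=m+1$ and $A_i(m)=A_{i-1}^{m+1}(1)$ be the Ackermann functions.

We need the following known bound. There is a primitive recursive function $p$ such that every sentence $\phi$ with a
finite model has one of length at most $A_n(n)$, where $n=p(|\phi|)$ and $|\phi|$ is the size of $\phi$. It follows from the
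translation to incrementing counter automata \cite[Theorem~4.4]{DL} and the bounds on controlled bad sequences in
\cite[Sections 5 and 7.2]{FFSS}; see also \cite{Schmitz}.

\begin{theorem}\label{th:npr}
Over any class of linear orders that contains an infinite order, satisfiability for $\LTL$ is not primitive recursive.
\end{theorem}

\begin{proof}
We reduce from satisfiability over finite words, which is not primitive recursive \cite[Theorem~5.2]{DL}. Given $\phi$ over
$\Sigma$, let $n=p(|\phi|)$. Consider the standard weak computation of Ackermann's function, with counters
$x,y_1,\ldots,y_n$ that start at $0$ and must remain nonnegative:
\[
\Pi_0=x^+,\qquad
\Pi_i=y_i^+\,(x^-y_i^+)^*\,x^+\,(y_i^-\,\Pi_{i-1})^*,\qquad
\Pi=(x^+)^n\,\Pi_n\,(x^-\,\Sigma)^*.
\]
Here $x^+$ and $x^-$ increment and decrement $x$, and the letters of $\Sigma$ have no effect. We read $\Pi$ as a control
graph, in which each starred expression is a loop through a location of its own, entered and left by transitions with no
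effect. From $x=m$, the program $\Pi_i$ can reach $x=A_i(m)$. So every word over $\Sigma$ of length at most $A_n(n)$ is read
by some execution of $\Pi$.

Let $E$ be a nonempty strongly connected set of transitions. It contains the first transition of the innermost starred
expression that includes $E$. Therefore:
\begin{itemize}
\item[$(\dagger)$] some counter is decremented in $E$ and is not incremented in $E$.
\end{itemize}
In particular, $\Pi$ has no infinite execution.

We use the transitions as letters, and write executions backwards. Let $\psi$ say that, from the current position onwards:
\begin{itemize}
\item[(1)] there is a last position, and its transition leaves the initial location;
\item[(2)] $\G(e\Rightarrow\neg(E\U e'))$ holds for all transitions $e,e'$ and sets $E$ of transitions such that no path
within $E$, including the empty path, goes from the target of $e'$ to the source of $e$;
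\item[(3)] each decrement is followed by an increment of the same counter with the same datum, and distinct decrements of a
counter have distinct data.
\end{itemize}

We claim that every model of $\psi$, on any linear order, is finite from the current position onwards. Let $T$ be the set
of those positions in it that have only finitely many later positions. Read backwards, $T$ is an execution of $\Pi$, by (1),
(2) for $E=\emptyset$, and (3). So $T$ is finite.

Suppose that the set $I$ of remaining positions is nonempty. It has no last element. Let $E$ be the set of transitions that
occur cofinally in $I$, and let $J$ be a nonempty final part of $I$ in which no others occur. By (2), $E$ is strongly
connected. By $(\dagger)$, some counter is decremented infinitely often in $J$ and never incremented there. By (3),
infinitely many data occur in $T$, which is a contradiction.

Hence a model of $\chi=\psi\wedge\F(\Sigma\wedge\phi^\Sigma)$ yields a finite model of $\phi$. Conversely, a model of $\phi$
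of length at most $A_n(n)$ yields a finite model of $\chi$: take an execution that reads its letters in reverse, match each
decrement with its own earlier increment, and give each matched pair a fresh datum.

Finally, let $L$ be the set of all transitions, and add a padding letter. Every finite order embeds in every infinite order,
so $L\wedge\chi^L$ is satisfiable over the given class iff $\phi$ has a finite model. The reduction is primitive recursive.
\end{proof}

\section{Conclusion}\label{s:concl}

Theorem~\ref{th:main} follows from Theorems \ref{th:ord}, \ref{th:omegaomega}, \ref{th:lin}, \ref{th:undec} and
\ref{th:npr}. Figure~\ref{f:table} shows the results, with the entries in ordinary type taken from \cite{DL}.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{r|l}
flow of time & satisfiability\\ \hline
finite orders & decidable, not primitive recursive\\
$\omega$ & $\Pi^0_1$-complete\\
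a fixed $\alpha$ with $\omega<\alpha<\omega^\omega$ & \textbf{undecidable}\\
$\omega^\omega$ & \textbf{decidable, not primitive recursive}\\
all ordinals & \textbf{decidable, not primitive recursive}\\
$\Q$ & \textbf{decidable, not primitive recursive}\\
all linear orders & \textbf{decidable, not primitive recursive}
\end{tabular}
\end{center}
\caption{Future-time LTL with $1$ register over different flows of time}
\label{f:table}
\end{figure}

Our algorithms run two searches in parallel, and give no upper bound on complexity. We do not know whether the four problems
can be solved in Ackermannian time. We also leave open satisfiability for $\LTL$ over the reals. There, an interval can carry
uncountably many distinct data, and a single infinite count no longer suffices.

\end{document}
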